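\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[indent=10pt]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{zahl}{Zahl's theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbf\Gamma}
\title{A sharp support theorem for 1-Wasserstein optimal transport in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest Hausdorff dimension of the support of an optimal plan for the $1$-Wasserstein distance, over all norms on $\R^n$ with given power types of convexity and smoothness. For the $\ell^q$ norm with $1<q<2$ and $n\ge3$ it exceeds $n+1$; in $\R^3$ it equals $5-q/2$. The bound is attained by every optimal plan between a suitable pair of smooth densities. For the Euclidean norm, a single explicit bi-Lipschitz map embeds the whole support in $\R^{n+1}$. We also answer two questions of Ng.
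\end{abstract}

\section{Introduction}

In Monge's problem one mass distribution is to be moved onto another so that the average distance travelled is as small as possible. Fix a norm $\|\cdot\|$ on $\R^n$, $n\ge2$, and let $\mu,\nu$ belong to the set $\mathcal P_1(\R^n)$ of probability measures with finite first moment. A \textit{transport plan} is a probability measure $\pi$ on $\R^n\times\R^n$ with marginals $\mu$ and $\nu$. It is \textit{optimal} if it attains the $1$-Wasserstein distance
$$\mathcal W_1(\mu,\nu):=\min_\pi\int_{\R^n\times\R^n}\|x-y\|\,d\pi(x,y).$$

For the Euclidean norm, Ng \cite{Ng} proved that the support of an optimal plan is covered by countably many Lipschitz images of $\R^{n+1}$, and so has Hausdorff dimension at most $n+1$. Earlier, McCann, Pass and Warren \cite{MPW} and Pass \cite{Pass} had obtained local Lipschitz charts for $C^2$ costs, of a dimension determined by the rank of the mixed Hessian. For a $C^2$ norm whose unit sphere has positive curvature, this gives dimension $n+1$ away from the diagonal. These arguments need the unit sphere to bend at an exactly quadratic rate, which already fails for the $\ell^q$ norms with $q\ne2$.

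Our main result, Theorem \ref{support}, removes this restriction. If the norm has modulus of convexity of power type $p$ and modulus of smoothness of power type $q$, then the support has dimension at most
\begin{equation}\label{D}
D(n,\alpha):=n+1+(1-\alpha)\max_{k\in\{0,\dots,n-1\}}\min\left\{\frac k\alpha,\ n-1-k\right\},\qquad\alpha:=\frac qp.
\end{equation}
Theorem \ref{sharp} shows that this value is attained for every $n,p,q$, and by the $\ell^q$ norm itself when $p=2$ and $q>1$. Thus the bound $n+1$ is false for $\ell^q$ when $1<q<2$ and $n\ge3$, although we show that it holds when $2\le q<\infty$. Over all strictly convex norms the best bound is $2n-1$.

When $\alpha=1$, and in particular in the setting of \cite{Ng}, we also strengthen the conclusion. The countable family of charts is replaced by one bi-Lipschitz chart, with constants independent of the measures. It follows that the support has $\mathcal H^{n+1}$ measure at most $Cr^{n+1}$ in every ball of radius $r$.

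Both questions posed in \cite{Ng} are answered along the way. The first asks whether smooth compactly supported densities always admit an optimal plan with support of dimension at most $n$. By Theorem \ref{sharp} they do not. The second asks whether the stretch set of a Lipschitz map $\R^n\to\R^m$ is $n+m$ rectifiable. By Theorem \ref{vector} it is, for every nonconstant map, and one chart suffices.

The proof starts from a H\"older estimate for the directions of transport rays, whose Lipschitz version is due to Caffarelli, Feldman and McCann \cite{CFM}. Using this estimate on a single cross-section of the rays loses too much. We use it on all cross-sections at once, to split the rays into bundles with essentially disjoint neighbourhoods. We then bound the volume of each bundle from below by the Kakeya-type inequality with which Zahl \cite{Zahl} proved D.~Oberlin's conjecture on unions of lines.

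Section 2 contains the definitions and the results we quote. The upper bounds are proved in Section 3 and the matching examples are built in Section 4. Section 5 lists two open problems.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the diagonal of $\R^n\times\R^n$, and we set $d:=n-1$. Unit vectors and real-valued $1$-Lipschitz functions refer to $\|\cdot\|$. Dyadic cubes are half-open. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
Let $1\le q\le2\le p<\infty$. The norm has \textbf{power type $(p,q)$} if, for all unit vectors $e,e'$ and all $h\in\R^n$,
\begin{align}
\|e-e'\|^p&\le C\,(2-\|e+e'\|),\label{convex}\\
\|e+h\|+\|e-h\|&\le2+C\|h\|^q.\label{smooth}
\end{align}
\end{definition}

\begin{remark}
Every norm satisfies (\ref{smooth}) with $q=1$, so differentiability is not required. The $\ell^q$ norm has power type $(2,q)$ for $1<q\le2$, and the $\ell^p$ norm has power type $(p,2)$ for $2\le p<\infty$; see \cite{BCL}.
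\end{remark}

\begin{definition}
The \textbf{stretch set} and the \textbf{oriented stretch set} of a $1$-Lipschitz function $f:\R^n\to\R$ are the closed sets
$$\G(f):=\{(x,y):|f(y)-f(x)|=\|y-x\|\},\qquad\G^+(f):=\{(x,y):f(y)-f(x)=\|y-x\|\}.$$
If $(x,y)\in\G^+(f)\setminus\Delta$, the segment from $x$ to $y$ is an \textbf{oriented stretch ray}.
\end{definition}

By the triangle inequality, $f$ increases at unit rate along an oriented stretch ray. If $(x,y)$ and $(y,y')$ lie in $\G^+(f)$, then $\|y'-x\|=\|y'-y\|+\|y-x\|$. Hence, for a strictly convex norm,
\begin{equation}\label{nobranch}
(x,y),(y,y')\in\G^+(f),\ x\ne y\quad\Longrightarrow\quad y'-y\in[0,\infty)\,(y-x).
\end{equation}

Kantorovich duality \cite[Chapter 5]{Villani} provides, for $\mu,\nu\in\mathcal P_1(\R^n)$, a $1$-Lipschitz function $f$ such that a plan is optimal if and only if it is concentrated on $\G^+(f)$. We call such an $f$ a \textit{potential}. Since $\int(f(y)-f(x))\,d\pi$ is the same for all plans, a $1$-Lipschitz $f$ is a potential as soon as one plan is concentrated on $\G^+(f)$.

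\begin{definition}
A set is \textbf{$k$-rectifiable} if it is covered by countably many Lipschitz images of $\R^k$.
\end{definition}

A $\delta$-tube is the Euclidean $\delta$-neighbourhood of a segment of Euclidean length one. The distance between two lines is the distance between their points nearest to the origin plus the sine of the angle between them. In the next statement $|T|$ denotes volume.

\begin{zahl}[{\cite[Theorem 1.2]{Zahl}}]
Let $l\in\{0,\dots,n-2\}$, $\beta\in[0,1]$ and $\varepsilon>0$. Let $\mathbb T$ be a family of $\delta$-tubes in the Euclidean unit ball of $\R^n$. Suppose that each ball of radius $r\ge\delta$ in the space of lines contains the axes of at most $(r/\delta)^{2l+\beta}$ of them. If $s$ is the exponent conjugate to $s':=l+1+\beta$, then
$$\Big\|\sum_{T\in\mathbb T}\chi_T\Big\|_{L^s}\le C_{n,\varepsilon}\,\delta^{-l/s'-\varepsilon}\Big(\sum_{T\in\mathbb T}|T|\Big)^{1/s}.$$
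\end{zahl}

By H\"older's inequality, such a family satisfies, for every $\varepsilon>0$,
\begin{equation}\label{union}
\mathcal L^n\Big(\bigcup_{T\in\mathbb T}T\Big)\ge c_{n,\varepsilon}\,\delta^{d+l+\varepsilon}\,\#\mathbb T.
\end{equation}

\section{Main Theorems}

\begin{theorem}[Support theorem]\label{support}
Let $\pi$ be an optimal plan between $\mu,\nu\in\mathcal P_1(\R^n)$ for the cost $\|x-y\|$.
\begin{enumerate}
\item[(a)] If the norm has power type $(p,q)$, then $\dim_H\supp\pi\le D(n,q/p)$.
\item[(b)] If the norm is strictly convex, then $\dim_H\supp\pi\le2n-1$.
\item[(c)] If the norm has power type $(2,2)$, then $(x,y)\mapsto(x+y,\|x-y\|)$ is a bi-Lipschitz embedding of $\supp\pi$ in $\R^{n+1}$. Hence $\supp\pi$ lies in one Lipschitz image of $\R^{n+1}$, and $\mathcal H^{n+1}(\supp\pi\cap B)\le Cr^{n+1}$ for every ball $B$ of radius $r$. All constants depend only on the norm.
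\item[(d)] For the $\ell^p$ norm with $2\le p<\infty$, the support is $n+1$ rectifiable.
\end{enumerate}
\end{theorem}

As in \cite{Ng}, duality reduces this to a statement about Lipschitz functions.

\begin{theorem}[Size of the stretch set]\label{stretch}
Let $f:\R^n\to\R$ be $1$-Lipschitz. Statements (a)--(d) hold with $\G(f)$ in place of $\supp\pi$, the embedding in (c) being
$$\Phi(x,y):=\big(x+y,\ f(y)-f(x)\big).$$
\end{theorem}

In the Euclidean case the same formula works for vector-valued maps. It is an analogue of Minty's parametrization of monotone sets \cite{Minty}. Related estimates, for the sets on which such a map is an isometry, were obtained by Ciosmak \cite{Ciosmak}.

\begin{theorem}[Vector-valued maps]\label{vector}
Let $f:\R^n\to\R^m$ be $1$-Lipschitz for the Euclidean norms, and let $\G(f):=\{(x,y):|f(y)-f(x)|=|y-x|\}$. Then
$$|P-P'|\le|\Phi(P)-\Phi(P')|\le2|P-P'|\qquad\text{for all }P,P'\in\G(f).$$
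In particular, $\G(f)$ lies in the image of one $1$-Lipschitz map $\R^{n+m}\to\R^{2n}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{support} assuming Theorem \ref{stretch}]
Let $f$ be a potential. The closed set $\G^+(f)$ carries $\pi$, so it contains $\supp\pi$. On this set $\Phi(x,y)=(x+y,\|x-y\|)$.
\end{proof}

We turn to Theorem \ref{stretch}. Four lemmas are stated where they are needed and proved afterwards.

\begin{proof}[Proof of Theorem \ref{stretch}]
The first lemma compares the directions of two rays.

\begin{lemma}\label{direction}
Assume (\ref{smooth}). Let $e,e'$ be unit vectors and $\lambda>0$. If $(z-\lambda e,z+\lambda e)$ and $(z'-\lambda e',z'+\lambda e')$ lie in $\G^+(f)$, then
$$2-\|e+e'\|\le C\big(\|z-z'\|/\lambda\big)^q,$$
where $C$ depends only on the norm.
\end{lemma}

We identify $P=(a,b)\in\R^d\times\R^d$ with the line $\{(a+tb,t):t\in\R\}$, and write $\Pi_tP:=a+tb$ for its position at height $t$. Lemma \ref{direction} leads to the following reduction.

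\begin{lemma}\label{lines}
The set $\G(f)\setminus\Delta$ is covered by countably many sets $\Psi(L\times\R^2)$, where $\Psi$ is a polynomial map and $L\subset\R^{2d}$ is a compact set with the following properties. If the norm is strictly convex, then $\Pi_t$ is injective on $L$ for each $t\in[0,1]$. If it has power type $(p,q)$ and $\alpha=q/p$, then
\begin{equation}\label{separation}
|P-P'|\le C_L\,|\Pi_tP-\Pi_tP'|^\alpha\qquad\text{for all }P,P'\in L,\ t\in[0,1].
\end{equation}
\end{lemma}

We have $\dim_H\Delta=n$ and $\dim_H\Psi(L\times\R^2)\le\dim_HL+2$. For (a) and (b) it therefore suffices to bound the dimension of one such set $L$.

\textit{Part (a).} For $E\subset\R^{2d}$ put
$$U(E,\delta):=\{(y,t)\in\R^d\times[0,1]:\dist(y,\Pi_tE)\le\delta\}.$$
We use Zahl's theorem in the following form.

\begin{lemma}\label{volume}
Let $l\in\{0,\dots,d-1\}$ and $\beta\in[0,1]$, with $\sigma:=2l+\beta>0$. Let $\delta\le1$ be a power of $2$. Suppose $E\subset[0,1)^{2d}$ has at most $(r/\delta)^\sigma$ points in each dyadic cube of side $r\in[\delta,1]$. Then for every $\varepsilon>0$,
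$$\mathcal L^n(U(E,\delta))\ge c\,\delta^{d+l+\varepsilon}\,\#E,$$
with $c$ independent of $E$ and $\delta$.
\end{lemma}

We choose the parameters
$$l:=\Big\lfloor\frac d{1+\alpha}\Big\rfloor,\qquad\kappa:=\max\{\alpha l,\ d-1-l\},\qquad\beta:=d-l-\kappa,\qquad s_0:=d+\Big(\frac1\alpha-1\Big)\kappa.$$
Then $0\le l\le d-1$, and $\beta\in[0,1]$ because $\alpha l\le d-l$. If $l=0$ then $\beta=1$, so $\sigma=2l+\beta$ is always positive. Since $l\le\kappa/\alpha$, we have $\sigma=d+l-\kappa\le s_0$. Finally, for $k=d-l$ and $k=d-1-l$ the minimum in (\ref{D}) equals $l$ and $(d-1-l)/\alpha$ respectively, so $s_0+2\le D(n,\alpha)$. It remains to prove that $\mathcal H^s(L)=0$ for every $s>s_0$.

Let $A<1$ be a power of $2$, and let $\delta$ be the largest power of $2$ not exceeding $A^{1/\alpha-1}$. For each dyadic cube $Q$ of side $A$, choose a maximal set $L_Q\subset L\cap Q$ having at most $(r/(\delta A))^\sigma$ points in every dyadic subcube of side $r\in[\delta A,A]$. Call such a subcube \textit{full} if it contains exactly $\lfloor(r/(\delta A))^\sigma\rfloor$ points of $L_Q$.

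Each point of $L_Q$ lies in a full cube of side $\delta A$. Each other point of $L\cap Q$ lies in a full cube by maximality of $L_Q$. So the maximal full cubes are disjoint and cover $L\cap Q$. Since $s\ge\sigma$, their sides $r_{Q,i}$ satisfy
\begin{equation}\label{cover}
\sum_ir_{Q,i}^s\le A^{s-\sigma}\sum_ir_{Q,i}^\sigma\le2A^s\delta^\sigma\,\#L_Q.
\end{equation}

Now put $U_Q:=U(L_Q,\delta A)$. If $(y,t)\in U_Q\cap U_{Q'}$, there are $P\in L_Q$ and $P'\in L_{Q'}$ with $|\Pi_tP-\Pi_tP'|\le2A^{1/\alpha}$. By (\ref{separation}), $|P-P'|\le CA$. Thus each point belongs to at most $C$ of the sets $U_Q$. These sets lie in a fixed bounded region, so
$$\sum_Q\mathcal L^n(U_Q)\le C.$$
Let $P_Q$ be the lower corner of $Q$. The affine map $(y,t)\mapsto((y-\Pi_tP_Q)/A,t)$ multiplies volume by $A^{-d}$ and sends $U_Q$ onto $U((L_Q-P_Q)/A,\delta)$. Lemma \ref{volume} therefore gives
$$\mathcal L^n(U_Q)\ge cA^d\delta^{d+l+\varepsilon}\,\#L_Q.$$
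Combining the last two displays with (\ref{cover}), we find
$$\sum_{Q,i}r_{Q,i}^s\le CA^{s-d}\delta^{-\kappa-\varepsilon}\le CA^{s-s_0-(1/\alpha-1)\varepsilon}.$$
For small $\varepsilon$ the right side tends to $0$ with $A$. Hence $\mathcal H^s(L)=0$.

\textit{Part (b).} Here there is no quantitative separation, so we need an estimate without the loss $\delta^\varepsilon$. The next lemma is a standard $L^2$ projection bound, closely related to Oberlin's results in \cite{Oberlin}. Write $I(\gamma):=\iint|P-P'|^{1-2d}\,d\gamma(P)\,d\gamma(P')$.

\begin{lemma}\label{energy}
If $\gamma$ is a finite measure on $L$ with $I(\gamma)<\infty$, then $(\Pi_t)_\#\gamma$ has an $L^2$ density for almost every $t\in[0,1]$, and
$$\int_0^1\|(\Pi_t)_\#\gamma\|_{L^2}^2\,dt\le C_L\,I(\gamma).$$
\end{lemma}

Suppose $\dim_HL>2d-1$. By Frostman's lemma, $L$ carries a probability measure $\gamma$ with $I(\gamma)<\infty$. Let $\gamma_Q$ be its restrictions to the dyadic cubes of side $A$. Since $\Pi_t$ is injective on $L$, the measures $(\Pi_t)_\#\gamma_Q$ are mutually singular, and hence orthogonal in $L^2$ for almost every $t$. Thus
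$$0<\int_0^1\|(\Pi_t)_\#\gamma\|_{L^2}^2\,dt\le C\sum_QI(\gamma_Q)\le C\iint_{|P-P'|\le CA}|P-P'|^{1-2d}\,d\gamma\,d\gamma.$$
The last integral tends to $0$ with $A$, a contradiction. So $\dim_HL+2\le2n-1$.

\textit{Part (c).} Every element of $\G(f)$ has the form $(z-\lambda e,z+\lambda e)$, where $(2z,2\lambda)$ is its image under $\Phi$. Here $e$ is the unit vector along the segment in the direction in which $f$ increases, and is an arbitrary unit vector if $\lambda=0$. Take two elements, with $|\lambda|\le|\lambda'|$. Lemma \ref{direction}, applied with half-length $|\lambda|$, and (\ref{convex}) give $|\lambda|\,\|e-e'\|\le C\|z-z'\|$. This is also true when $\lambda=0$. Therefore
$$\|\lambda e-\lambda'e'\|\le C\|z-z'\|+|\lambda-\lambda'|.$$
So the Lipschitz map $\Phi$ has a Lipschitz inverse on $\Phi(\G(f))$. This inverse extends to $\R^{n+1}$ by Kirszbraun's theorem. The measure bound follows because $\Phi(\G(f)\cap B)$ has diameter at most $Cr$.

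\textit{Part (d).} For $J\subset\{1,\dots,n\}$ and an integer $j\ge1$, let $S_{J,j}$ be the set of unit vectors with $e_i=0$ for $i\notin J$ and $|e_i|\ge1/j$ for $i\in J$. These sets cover the unit sphere. The function $|s|^p$ is strictly convex and has positive second derivative away from $0$. Hence, for $e,e'\in S_{J,j}$,
$$p\Big(1-\Big\|\frac{e+e'}2\Big\|\Big)\ge1-\Big\|\frac{e+e'}2\Big\|^p=\sum_{i\in J}\Big(\frac{|e_i|^p+|e_i'|^p}2-\Big|\frac{e_i+e_i'}2\Big|^p\Big)\ge c_j|e-e'|^2.$$
Thus (\ref{convex}) holds on $S_{J,j}$ with exponent $2$, and (\ref{smooth}) holds with $q=2$. The argument of (c) covers the pairs with direction in $S_{J,j}$ by one Lipschitz image of $\R^{n+1}$.
\end{proof}

It remains to prove the four lemmas and Theorem \ref{vector}.

\begin{proof}[Proof of Lemma \ref{direction}]
Put $g:=e+e'$ and $h:=(z-z')/\lambda$. We may assume $\|h\|\le1$, since otherwise the claim holds with $C=2$. Exchanging the endpoints of the two rays gives
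$$4\lambda=f(z+\lambda e)-f(z'-\lambda e')+f(z'+\lambda e')-f(z-\lambda e)\le\lambda\|g+h\|+\lambda\|g-h\|.$$
In particular $\|g\|\ge1$. Applying (\ref{smooth}) at $g/\|g\|$, we get $4\le2\|g\|+C\|g\|^{1-q}\|h\|^q\le2\|g\|+C\|h\|^q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lines}]
For an invertible affine map $G$ of $\R^n$ with rational coefficients and an integer $R\ge1$, set
\begin{gather*}
L:=\big\{(a,b):|(a,b)|\le R,\ \big(G(a-b,-1),G(a+2b,2)\big)\in\G^+(f)\big\},\\
\Psi(a,b,s,t):=\big(G(a+sb,s),G(a+tb,t)\big).
\end{gather*}
The set $L$ is compact. Given $(x,y)\in\G^+(f)\setminus\Delta$, we can choose $G$ so that $G^{-1}x$ has last coordinate less than $-1$ and $G^{-1}y$ has last coordinate greater than $2$. For large $R$, both $(x,y)$ and $(y,x)$ then lie in $\Psi(L\times\R^2)$. This proves the covering statement.

Let $G_0$ be the linear part of $G$ and $\lambda:=\min_{|b|\le R}\|G_0(b,1)\|$. The unit vector $e(b)$ in the direction $G_0(b,1)$ is a bi-Lipschitz function of $b$ for $|b|\le R$. For $P=(a,b)\in L$ and $t\in[0,1]$, the ray through $G(\Pi_tP,t)$ with direction $e(b)$ extends by at least $\lambda$ on both sides. By Lemma \ref{direction},
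$$2-\|e(b)+e(b')\|\le C|\Pi_tP-\Pi_tP'|^q,$$
where $q=1$ is allowed for any norm. For a strictly convex norm, $\Pi_tP=\Pi_tP'$ thus forces $b=b'$, and then $a=a'$. Under (\ref{convex}) we get $|b-b'|\le C|\Pi_tP-\Pi_tP'|^\alpha$. Since $|a-a'|\le|\Pi_tP-\Pi_tP'|+|b-b'|$ and $L$ is bounded, (\ref{separation}) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{volume}]
Each dyadic $\delta$-cube contains at most one point of $E$. Keeping a proportion at least $4^{-d}$ of the points, we may assume that $E$ is $\delta$-separated. Apply the fixed affine map $(y,t)\mapsto(y/(10d),2t-1)$ to the lines of $E$. On each image line take the segment of Euclidean length one centred at height $0$. If $\delta'=c'\delta$ with $c'$ small, the $\delta'$-tubes around these segments lie in the Euclidean unit ball and in the image of $U(E,\delta)$.

The image line is a bi-Lipschitz function of $P\in[0,1]^{2d}$. Hence a ball of radius $r$ in the space of lines contains at most one axis if $r\le c\delta$, and at most $C(r/\delta)^\sigma$ axes otherwise. As $\sigma>0$, we can take $c'$ so small that both bounds are at most $(r/\delta')^\sigma$ for $r\ge\delta'$. Now apply (\ref{union}) at scale $\delta'$.
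\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
The Fourier transform of $(\Pi_t)_\#\gamma$ at $\xi$ is $\hat\gamma(\xi,t\xi)$. Take $\chi\in C_c^\infty(\R^{2d})$ equal to $1$ on $L$. Then $\hat\gamma=\hat\chi*\hat\gamma$, so $|\hat\gamma|^2\le C\,|\hat\chi|*|\hat\gamma|^2$. By the rapid decay of $\hat\chi$,
$$\int_0^1\!\int_{\R^d}|\hat\gamma(\xi,t\xi)|^2\,d\xi\,dt\le C\int_{\R^{2d}}|\hat\gamma(\zeta)|^2\int_0^1\frac{dt}{(1+|t\zeta_1-\zeta_2|)^2}\,d\zeta,\qquad\zeta=(\zeta_1,\zeta_2).$$
The inner integral on the right is at most $C/|\zeta_1|$. If $|\zeta_2|\ge2|\zeta_1|$, it is at most $C(1+|\zeta_2|)^{-2}$. So it is always at most $C/|\zeta|$. We conclude by Plancherel's theorem and the identity $\int|\hat\gamma(\zeta)|^2|\zeta|^{-1}d\zeta=C\,I(\gamma)$ \cite[Chapter 3]{Mattila}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vector}]
Consider the quadratic form $\mathcal Q(x,u):=|x|^2-|u|^2$ on $\R^n\times\R^m$. Write $P=(x,y)$ and $P'=(x',y')$, and let $X,Y,X',Y'$ be the points of the graph of $f$ above $x,y,x',y'$. Put $V:=Y-X$, $V':=Y'-X'$ and $S:=X+Y-X'-Y'$. Since $\mathcal Q(V)=\mathcal Q(V')=0$, we have $\mathcal Q(V+V')=-\mathcal Q(V-V')$. The Lipschitz condition and the parallelogram law give
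$$0\le2\mathcal Q(Y-X')+2\mathcal Q(X-Y')=\mathcal Q(S)+\mathcal Q(V+V')=\mathcal Q(S)-\mathcal Q(V-V').$$
Write $V-V'=(v,w)$, and let $s$ be the $\R^n$ component of $S$. We have shown that $|v|^2\le|s|^2+|w|^2$. Hence
$$|P-P'|^2=\tfrac12(|s|^2+|v|^2)\le|s|^2+|w|^2=|\Phi(P)-\Phi(P')|^2.$$
The upper bound holds because $|s|$ and $|w|$ are at most $|x-x'|+|y-y'|\le\sqrt2\,|P-P'|$. Kirszbraun's theorem extends $\Phi^{-1}$ to $\R^{n+m}$.
\end{proof}

\section{Sharpness of Theorem \ref{support}}

We now show that the bound $D(n,\alpha)$ cannot be lowered, even if the densities are smooth and we are free to choose the optimal plan.

\begin{theorem}[Sharpness]\label{sharp}
Let $n\ge2$ and $1\le q\le2\le p<\infty$. There are a norm of power type $(p,q)$ on $\R^n$ and probability measures $\mu,\nu$ with densities in $C_c^\infty(\R^n)$ such that every optimal plan $\pi$ satisfies
$$\dim_H\supp\pi=D(n,q/p).$$
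If $p=2$ and $q>1$, the norm can be taken to be the $\ell^q$ norm.
\end{theorem}

The case $p=q=2$ answers Question 1 of \cite{Ng} in the negative for all $n\ge2$. Since $D(n,\alpha)\to2n-1$ as $\alpha\to0$, the bound in Theorem \ref{support}(b) is also the best possible.

\begin{proof}
The upper bound is Theorem \ref{support}(a). Put $\alpha=q/p$. Choose $k\le n-2$ attaining the maximum in (\ref{D}); this is possible because $k=n-1$ contributes $0$. In this section $l:=n-1-k\ge1$, and we write points of $\R^n$ as $(z,w,t)\in\R^k\times\R^l\times\R$. We shall build rays whose slope in the $w$ variables is a H\"older function of $z$. The graph of this function is a self-affine set of Bedford--McMullen type; see \cite{McMullen}.

For an integer $N\ge1$ let
$$K_N:=\Big\{\sum_{i\ge1}b_i(3N)^{-i}:b_i\in\{0,\dots,N\}\Big\}\subset[0,\tfrac12].$$
If the digits of $\tau,\tau'\in K_N$ first differ in place $j+1$, then
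\begin{equation}\label{digits}
\tfrac12(3N)^{-j-1}\le|\tau-\tau'|\le\tfrac12(3N)^{-j}.
\end{equation}
We say that $\xi\in\R^n$ \textit{norms} $u$ if $\langle\xi,\cdot\rangle\le\|\cdot\|$ and $\langle\xi,u\rangle=\|u\|$. The following lemma is proved at the end of the section.

\begin{lemma}\label{norm}
There is a norm of power type $(p,q)$, equal to the $\ell^q$ norm if $p=2$ and $q>1$, with the following properties.
\begin{enumerate}
\item[(i)] $\|(0,w,t)\|\le1-c|z|^q$ for every unit vector $(z,w,t)$.
\item[(ii)] For every large $N$ and every $\eta>0$ there are a bi-Lipschitz embedding $v:K_N^l\to[0,2]^l$ and vectors $\xi(\tau)\in\{0\}\times\R^l\times\R$ norming $(0,v(\tau),1)$, such that
$$|\xi(\tau)-\xi(\tau')|\le\eta|\tau-\tau'|^{p-1}\qquad\text{for all }\tau,\tau'\in K_N^l.$$
\end{enumerate}
\end{lemma}

Fix this norm. Let $u=(0,v(\tau),1)$ and $\xi=\xi(\tau)$, and let $h=(z,w,0)$ have entries in $[-1,1]$. We claim that
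\begin{equation}\label{growth}
\|u+h\|-\|u\|-\langle\xi,h\rangle\ge c_0\,(|z|^q+|w|^p),
\end{equation}
where $c_0>0$ depends only on the norm. Let $e,e'$ be the unit vectors in the directions $u$ and $u+h$. The left side equals $\|u+h\|(1-\langle\xi,e'\rangle)$, and $\|u+h\|$ is bounded above and below. Since $\xi$ has no $z$ component, (i) gives $1-\langle\xi,e'\rangle\ge c|z|^q$. By (\ref{convex}),
$$1-\langle\xi,e'\rangle\ge2-\|e+e'\|\ge c\|e-e'\|^p\ge c|w|^p.$$
Averaging these two bounds proves (\ref{growth}).

In Steps 1--3 we fix a large $N$. Constants may depend on $N$, but in Step 1 they do not depend on $\eta$.

\textit{Step 1: the potential.} Put $M:=\lfloor N^{1/\alpha}\rfloor$, $r:=1/(3N)$ and $\rho:=1/(3M)$. Then $r^p\le\rho^q\le\rho\le r$. Let $\mathcal A:=\{1,\dots,M\}^k$ and $\mathcal B:=\{1,\dots,N\}^l$. Choose $g:\mathcal A\to\mathcal B$ with fibres of size at most $\lceil M^k/N^l\rceil$.

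We consider finite and infinite words $\omega=((a_i,b_i))_i$ in the alphabet $\mathcal A\times\mathcal B$. Write $|\omega|$ for the length of $\omega$ and $\omega_{\le i}$ for its prefix of length $i$. With all sums over the letters of $\omega$, define
\begin{gather*}
x_\omega:=\Big(\sum_i\rho^ia_i,\ \sum_ir^ib_i,\ 0\Big),\qquad\tau_\omega:=\sum_ir^ig(a_i),\qquad u_\omega:=(0,v(\tau_\omega),1),\\
\xi_\omega:=\xi(\tau_\omega),\qquad\varphi_\omega:=\sum_ir^i\big\langle\xi_{\omega_{\le i}},(0,b_i,0)\big\rangle.
\end{gather*}
Let $\omega\ne\omega'$ have longest common prefix of length $j$, and write $x_{\omega'}-x_\omega=(z,w,0)$. Pad finite words with zero digits. By (\ref{digits}), either $|z|\ge\rho^{j+1}/2$ or $|w|\ge r^{j+1}/2$. In both cases $|z|^q+|w|^p\ge cr^{pj}$. On the other hand,
$$\varphi_{\omega'}-\varphi_\omega-\langle\xi_{\omega'},x_{\omega'}-x_\omega\rangle=\sum_{i>j}r^i\big\langle\xi_{\omega'_{\le i}}-\xi_{\omega'},(0,b_i',0)\big\rangle-\sum_{i>j}r^i\big\langle\xi_{\omega_{\le i}}-\xi_{\omega'},(0,b_i,0)\big\rangle.$$
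All words on the right share their first $j$ letters. By (ii) and (\ref{digits}), each difference of $\xi$'s is at most $C\eta r^{(p-1)j}$, so the right side is at most $C\eta r^{pj}$. We fix $\eta$ so small that (\ref{growth}) gives
\begin{equation}\label{slack}
\varphi_\omega+\|x_{\omega'}+u_{\omega'}-x_\omega\|\ge\varphi_{\omega'}+\|u_{\omega'}\|+cr^{pj}.
\end{equation}

The term $cr^{pj}$ leaves room to thicken the rays of finite words. Let $B_\omega$ be the closed Euclidean ball in $\R^d\times\{0\}$ with centre $x_\omega$ and radius $\varepsilon r^{p|\omega|}$; it is a point if $\omega$ is infinite. These balls are pairwise disjoint for small $\varepsilon$, since $|x_\omega-x_{\omega'}|\ge\rho^{j+1}/2$ and $r^p\le\rho$. For $x\in B_\omega$ put $\varphi(x):=\varphi_\omega+\langle\xi_\omega,x-x_\omega\rangle$. For small $\varepsilon$ we have
\begin{equation}\label{compatible}
\varphi(x)+\|x'+u_{\omega'}-x\|\ge\varphi(x')+\|u_{\omega'}\|\qquad\text{for all }x\in B_\omega,\ x'\in B_{\omega'}.
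\end{equation}
If $\omega=\omega'$, this holds because $\xi_\omega$ norms $u_\omega$. Otherwise it follows from (\ref{slack}), since passing from the centres to $x,x'$ changes each term by at most $C\varepsilon r^{pj}$.

The function $\varphi$ is bounded, so
$$f(y):=\inf\Big\{\varphi(x)+\|y-x\|:x\in\bigcup_\omega B_\omega\Big\}$$
is finite and $1$-Lipschitz. For $x\in B_\omega$ we have $f(x)\le\varphi(x)$, while $f(x+u_\omega)\ge\varphi(x)+\|u_\omega\|$ by (\ref{compatible}). Hence $(x,x+u_\omega)\in\G^+(f)$. The tubes
$$T_\omega:=\{x+tu_\omega:x\in B_\omega,\ 0<t<1\}$$
are pairwise disjoint. Indeed, by (\ref{nobranch}) two of these rays that meet have the same direction, and hence the same base point.

\textit{Step 2: the measures.} Let $(s_j,t_j)_{j\ge0}$ be a dense sequence in $W:=[\frac15,\frac25]\times[\frac35,\frac45]$. For each word $\omega$ of finite length $j$, choose a smooth probability density $\psi_\omega$ supported in $T_\omega$, within Euclidean distance $2^{-j}/10$ of $x_\omega+s_ju_\omega$. Its translate $\tilde\psi_\omega$ by $(t_j-s_j)u_\omega$ is also supported in $T_\omega$. Choose weights $m_\omega>0$ with sum $1$, decaying so quickly that $\sum m_\omega\psi_\omega$ and $\sum m_\omega\tilde\psi_\omega$ converge uniformly with all derivatives. Let $\mu_N,\nu_N$ be the measures with these smooth, compactly supported densities.

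The plan that translates each $\psi_\omega$ onto $\tilde\psi_\omega$ is concentrated on $\G^+(f)$. So $f$ is a potential, and every optimal plan $\pi$ is concentrated on $\G^+(f)$. By (\ref{nobranch}), $\pi$ moves the mass in $T_\omega$ in the direction $u_\omega$. This mass arrives at a height in $(0,1)$, so it stays in $T_\omega$. As the tubes are disjoint,
$$\pi(\supp\psi_\omega\times\supp\tilde\psi_\omega)=m_\omega>0.$$
Apply this to the prefixes of an infinite word, along lengths $j\to\infty$ for which $(s_j,t_j)$ tends to a given point of $W$. Since $\supp\pi$ is closed, it contains
$$E_N:=\{(x_\omega+su_\omega,\ x_\omega+tu_\omega):|\omega|=\infty,\ (s,t)\in W\}.$$

\textit{Step 3: the dimension of $E_N$.} Choose the letters of $\omega$ and the point $(s,t)\in W$ independently and uniformly. This defines a probability measure on $E_N$. Since $t-s\ge1/5$ and $v$ is bi-Lipschitz, the quantities $s,t,x_\omega,\tau_\omega$ are Lipschitz functions on $E_N$. Consider a subset of $E_N$ of small diameter $\delta$. By (\ref{digits}), on this subset $a_i$ is constant for $i\le j_1$, and $b_i$ and $g(a_i)$ are constant for $i\le j_2$, where
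$$j_1:=\Big\lfloor\frac{\log(c/\delta)}{\log3M}\Big\rfloor\le j_2:=\Big\lfloor\frac{\log(c/\delta)}{\log3N}\Big\rfloor.$$
Each value of $g(a_i)$ has probability at most $2/\min\{M^k,N^l\}$. So the subset has measure at most
$$C\delta^2M^{-kj_1}N^{-lj_2}\Big(\frac2{\min\{M^k,N^l\}}\Big)^{j_2-j_1}.$$
The mass distribution principle yields
$$\dim_HE_N\ge2+\frac{k\log M}{\log3M}+\frac{l\log N}{\log3N}+\Big(\frac1{\log3N}-\frac1{\log3M}\Big)\log\frac{\min\{M^k,N^l\}}2.$$
As $N\to\infty$, the right side tends to $2+k+l+(1-\alpha)\min\{k/\alpha,l\}=D(n,\alpha)$.

\textit{Step 4: one pair of measures for all $N$.} Fix a unit vector $e$, and let $V_N:=\{x:\|x-2^{-N}e\|\le2^{-N}/10\}$. After a dilation and a translation, we may assume that $\mu_N$ and $\nu_N$ are supported in $V_N$. Let $f_N$ be a potential for this pair that vanishes at the centre of $V_N$. For $N<N'$, $x\in V_N$ and $y\in V_{N'}$,
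$$|f_N(x)-f_{N'}(y)|\le\tfrac3{20}2^{-N}<\tfrac7{20}2^{-N}\le\|x-y\|.$$
By McShane's theorem the functions $f_N|_{V_N}$ have a common $1$-Lipschitz extension $f$, and no pair in $\G^+(f)$ joins two different balls.

Put $\mu:=\sum m_N\mu_N$ and $\nu:=\sum m_N\nu_N$, summing over all large $N$. Here the positive weights have sum $1$ and decay so quickly that both densities are smooth. The same combination of optimal plans for the pairs $(\mu_N,\nu_N)$ is concentrated on $\G^+(f)$, so $f$ is a potential. Consequently, every optimal plan between $\mu$ and $\nu$ restricts on $V_N\times V_N$ to $m_N$ times an optimal plan between $\mu_N$ and $\nu_N$. Its support contains a similar copy of each $E_N$, and so has dimension at least $D(n,\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{norm}]
Suppose first that $p=2$ and $q>1$, and take the $\ell^q$ norm. For a unit vector,
$$\|(0,w,t)\|=(1-\|z\|_q^q)^{1/q}\le1-\|z\|_q^q/q,$$
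which is (i). For (ii), take $v(\tau):=(1,\dots,1)+\varepsilon\tau$, and let $\xi(\tau)$ be the gradient of the norm at $(0,v(\tau),1)$. This gradient has no $z$ component and is a smooth function of $v\in[1,2]^l$. So (ii) holds for small $\varepsilon$.

In the remaining cases we use an even convex function $\theta\in C^{1,1}(\R)$, with $\theta(0)=0$, that has two properties. First, for $s,s'$ in any fixed bounded interval,
\begin{equation}\label{theta1}
\tfrac12\theta(s)+\tfrac12\theta(s')-\theta\big(\tfrac{s+s'}2\big)\ge c|s-s'|^p.
\end{equation}
Second, with $\tilde K_N:=2^{-N}(1+K_N)$,
\begin{equation}\label{theta2}
|\theta'(s)-\theta'(s')|\le C_N|s-s'|^{p-1}\qquad\text{for }s,s'\in\tilde K_N.
\end{equation}

\textit{Construction of $\theta$.} If $p=2$, take $\theta(s)=s^2$. If $p>2$, let $\theta(0)=\theta'(0)=0$, let $\theta''=1$ on $I_0:=[1,\infty)$, and let
$$\theta''(s):=(48N)^{p-1}\dist(s,\tilde K_N)^{p-2}\qquad\text{on }I_N:=[2^{-N},2^{1-N}),\quad N\ge1.$$
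Extend $\theta$ evenly. On $I_N$ we have $\theta''\le(48N)^{p-1}2^{-N(p-2)}$, so $\theta''$ is bounded. Integrating $\theta''$ between two points of $\tilde K_N$ gives (\ref{theta2}).

To prove (\ref{theta1}), write $r=1/(3N)$. For each $j\in\mathbb Z$, the set $K_N$ lies in $\bigcup_{m\in\mathbb Z}[mr^j,(m+\frac12)r^j]$. Given an interval $J$, choose $j$ with $2r^j\le|J|<2r^{j-1}$. Then $J$ contains some interval $[(m+\frac58)r^j,(m+\frac78)r^j]$, whose length and distance from $K_N$ are both at least $|J|/(48N)$. By scaling, $\tilde K_N$ has the same property. Hence $\int_J\theta''\ge|J|^{p-1}$ for $J\subset I_N$, $N\ge1$. Any interval $J$ has a subinterval of length at least $|J|/8$ inside one of the sets $\pm I_N$, $N\ge0$. So $\int_J\theta''\ge c|J|^{p-1}$ for all $J$ of bounded length. The left side of (\ref{theta1}) is at least $\frac18|s-s'|\int_J\theta''$, where $J$ is the middle half of the interval between $s$ and $s'$. This proves (\ref{theta1}).

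\textit{The norm.} Let $\zeta(t):=t^2+\frac14$ for $|t|\le\frac12$ and $\zeta(t):=|t|$ otherwise. Put $\Theta(w):=\sum_i\theta(w_i)$ and
$$F(z,w,t):=|z|^q+|z|^2+\Theta(w)+\zeta(t).$$
This function is even, convex and coercive, with $F(0)=\frac14$. Let $\|\cdot\|$ be the norm with unit ball $\{F\le1\}$. Since $F$ is Lipschitz on this ball,
\begin{equation}\label{gauge}
1-F(x)\le C(1-\|x\|)\qquad\text{for }\|x\|\le1.
\end{equation}
For a unit vector $(z,w,t)$ we have $1-F(0,w,t)\ge|z|^q$, so (\ref{gauge}) gives (i).

To check (\ref{convex}), let $e=(y,t)$ and $e'=(y',t')$ be unit vectors, with $y,y'\in\R^d$. Put $H:=1-F((e+e')/2)$. By (\ref{theta1}) and the term $|z|^2$, we have $H\ge c|y-y'|^p$. If the interval between $t$ and $t'$ meets $[-\frac14,\frac14]$, then $\zeta''=2$ on at least one eighth of it, so $H\ge c|t-t'|^2$. Otherwise $|\zeta'|\ge\frac12$ on that interval, and $F(e)=F(e')$ gives
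$$|t-t'|\le2|\zeta(t)-\zeta(t')|\le C|y-y'|.$$
In both cases $\|e-e'\|^p\le CH$, and (\ref{convex}) follows from (\ref{gauge}).

Condition (\ref{smooth}) follows from the triangle inequality if $q=1$ or $\|h\|\ge\frac12$. If $q>1$, then $\nabla F$ is locally H\"older of exponent $q-1$. The gradient of the norm at $x\ne0$ is $\nabla F(e)/\langle\nabla F(e),e\rangle$, where $e=x/\|x\|$. The denominator is at least $F(e)-F(0)=\frac34$. So this gradient is H\"older of exponent $q-1$ on $\{\frac12\le\|x\|\le\frac32\}$, which gives (\ref{smooth}) for $\|h\|\le\frac12$.

Finally we prove (ii). For an integer $j\ge1$ and $\tau\in K_N^l$, define $w\in\tilde K_N^l$ by $w_i:=2^{-N}(1+(3N)^{-j}\tau_i)$. For large $N$ we have $\Theta(w)<\frac12$. Then $(0,w,1-\Theta(w))$ is a unit vector, and $(0,\nabla\Theta(w),1)$ is a subgradient of $F$ there. Set
$$v(\tau):=\frac w{1-\Theta(w)},\qquad\xi(\tau):=\frac{(0,\nabla\Theta(w),1)}{1+\sum_i\big(w_i\theta'(w_i)-\theta(w_i)\big)}.$$
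Thus $\xi(\tau)$ norms $(0,v(\tau),1)$. The map $w\mapsto w/(1-\Theta(w))$ is $C^1$ near $0$, with derivative the identity at $0$. So for large $N$ the map $v$ is bi-Lipschitz and takes values in $[0,2]^l$. The denominator of $\xi$ is at least $1$. The derivative of $s\theta'(s)-\theta(s)$ is $s\theta''(s)$, which lies between $0$ and $\theta''(s)$ on $[0,1]$. Therefore, by (\ref{theta2}),
$$|\xi(\tau)-\xi(\tau')|\le C\sum_i|\theta'(w_i)-\theta'(w_i')|\le C_N(3N)^{-j(p-1)}|\tau-\tau'|^{p-1}.$$
Taking $j$ large gives (ii).
\end{proof}

\section{Further Questions}

When $\alpha=1$ the support has locally finite measure in the critical dimension. When $\alpha<1$ the factor $\delta^\varepsilon$ in (\ref{union}) prevents our argument from reaching that dimension.

\textbf{Question 1:} For a norm of power type $(p,q)$ with $q<p$, is the support of every optimal plan $\sigma$-finite for $\mathcal H^{D(n,q/p)}$?

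The densities in Theorem \ref{sharp} are sums of infinitely many separated bumps, and the proof uses the empty space between them.

\textbf{Question 2:} Suppose that $\mu$ and $\nu$ are supported on convex bodies, with densities that are smooth and bounded below there. For the Euclidean norm, is there an optimal plan whose support has dimension $n$?

\end{document}
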